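# The Largest Bundle Menus with Non-decreasing VCG-Nearest Payments in Single-Minded Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the VCG-nearest payment rule, a winner of a combinatorial auction can sometimes pay less by bidding more. Fritsch, Lee, Meier, Wang and Wattenhofer proved that this cannot happen to single-minded bidders when at most three bidders can win. We show that their condition is optimal in a strong sense. It does not extend to four winners, and no other condition that excludes the effect lets the auctioneer offer more bundles. For every number of items, the largest menus of bundles that guarantee non-decreasing VCG-nearest payments for single-minded bidders are exactly the largest set families without four pairwise disjoint members. The same holds for bundles of at most $d$ items, if $d\ge4$ is fixed and the number of items is large. Finally, among the conflict graphs on $n$ labelled bidders for which the rule is non-decreasing, the fraction that allow four winners tends to zero.

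## 1 Introduction

In a combinatorial auction (CA), bids are placed on bundles of items. Core-selecting rules charge the winners enough that no coalition can make the seller a better offer. The best known is the VCG-nearest (VN) rule of Day and Cramton [7]. Bosshard, Wang and Seuken [5] discovered that VN is not *non-decreasing*: a higher winning bid can lead to a lower payment. This happens even in single-minded CAs (SMCAs), where each bidder wants one bundle.

Table 1 gives a new and smaller example. The four bidders who want single items win. If the bidder on item 2 has value 2 and bids truthfully, she pays 1. If she bids 6, she pays nothing.

| Bundle | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{4\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,4\}$ |
|---|---|---|---|---|---|---|---|---|
| Bid | 30 | $t$ | 30 | 30 | 6 | 8 | 2 | 10 |
| VCG payment, $t=2$ | 4 | 0 | 0 | 0 | | | | |
| VN payment, $t=2$ | 7 | **1** | 1 | 3 | | | | |
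| VCG payment, $t=6$ | 0 | 0 | 0 | 0 | | | | |
| VN payment, $t=6$ | 6 | **0** | 2 | 4 | | | | |

*Table 1: Profitable over-bidding with four items and four winners.*

Fritsch et al. [10] asked how complicated an SMCA can be before such over-bidding becomes possible. They proved that VN is non-decreasing if there is a single effective core constraint, and also if there are at most three winners. Table 1 shows that three cannot be replaced by four.

One example does not rule out a much more generous condition of another kind. Indeed, [10] contains non-decreasing auctions with arbitrarily many winners. So suppose that the auctioneer publishes a *menu* of permitted bundles of her $m$ items, and wants VN to be non-decreasing whichever single-minded bidders arrive. She is safe if no four permitted bundles are pairwise disjoint. Could a better condition let her offer more bundles?

Our main result is that she cannot gain even one. Let $e(m,4)$ be the largest size of a family of subsets of $m$ items with no four pairwise disjoint members. For every $m$, a non-decreasing menu has at most $e(m,4)$ bundles, and every non-decreasing menu of that size allows at most three winners (Theorem 5.4). For instance, with $4q-1$ items it is optimal to forbid exactly the bundles with fewer than $q$ items. The proof shows more generally that a menu too large to avoid $s$ disjoint bundles reproduces the conflict graph of *every* SMCA on $s$ items.

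Most bundles in these optimal menus are large, so our second result treats small bundles. Suppose bundles have at most $d$ items, where $d\ge4$ is fixed and $m$ is large. Then the only way to obtain a largest non-decreasing menu is to choose three items and permit the bundles that contain at least one of them (Theorem 6.1).

Third, we count conflict graphs instead of bundles. Almost all labelled conflict graphs for which VN is non-decreasing can be covered by three cliques, and so allow at most three winners (Theorem 7.2).

## 2 Related Work

The closest works are [5] and [10]. The single-minded example in [5] has eleven bidders, six items and six winners, and the payment drops from $37/12$ to $3$. Besides their sufficient conditions, Fritsch et al. [10] show that a violation passes from an induced subgraph of the conflict graph to the whole graph, and they suggest looking for minimal violations. Markakis and Tsikiridis [17] construct other minimum-revenue rules that are non-decreasing in all SMCAs. Abhishek and Hajek [1] study how fast VN payments can rise with a bid. Restricting the permitted bundles is a classical way to make winner determination tractable [19].

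Finding the largest size $e(m,s)$ of a family with no $s$ pairwise disjoint members is the Erdős–Kleitman problem. Kleitman [16] solved it for $m\equiv0,-1\pmod s$, and Frankl and Kupavskii [9] solved the case $s=4$, $m\equiv2\pmod4$. Vertex Turán problems in Kneser graphs [2] and in the Kneser cube [14] forbid other patterns of disjoint sets. For auctions we must prescribe the intersecting pairs as well as the disjoint ones.

Our tools come from extremal combinatorics. The game in Section 5 and its counting lemma are known. They are the Boolean case of the lex game of Felszeghy, Ráth and Rónyai [8], which is closely related to order shattering [3]. Shattering has been used in auction theory to prove inapproximability [6]. Section 6 follows the delta-system method of Füredi [12] and Frankl and Füredi [11]. General Turán theorems of a similar form for uniform families appear in [13, 15]. Section 7 applies a theorem of Norin and Yuditsky [18], which extends one of Balogh and Butterfield [4].

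The earlier work on VN gives sufficient conditions and individual counterexamples. We add bounds that apply to every possible sufficient condition on the menu or the conflict graph.

## 3 Formal Model

### 3.1 Combinatorial Auctions

There is a set $M$ of $m$ items, and a *bundle* is a nonempty subset of $M$. Each bidder $i$ has one known bundle and submits a bid $b_i\ge0$. The list of bundles is the *interest profile*. Its *conflict graph* has a node for each bidder and an edge whenever two bundles intersect.

An *allocation* is an independent set $x$ of this graph. It is *efficient* if it maximizes $b(x)=\sum_{i\in x}b_i$. We use the same notation for sums of payments, and write $[s]=\{1,\dots,s\}$.

### 3.2 Payment Functions

Fix an efficient allocation $x$. Losers pay nothing. The *core* consists of the winners' payment vectors $p\le b$ with $p(x\setminus y)\ge b(y\setminus x)$ for every allocation $y$. This is the core of [10] with voluntary participation, in the form used in [1].

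For an independent set $L$ of losers, let $\Gamma(L)$ be the set of winners adjacent to $L$. Taking $y=x\setminus\{j\}$ gives $p_j\ge0$. Among the allocations with $y\setminus x=L$, the strongest constraint then comes from $x\setminus y=\Gamma(L)$. So the core is given by

$$0\le p_j\le b_j\quad(j\in x),\qquad p(\Gamma(L))\ge b(L)\quad\text{for all }L.\tag{1}$$

The VCG payment of winner $j$ is the optimal welfare without $j$ minus $b(x\setminus\{j\})$. That is,

$$p^V_j=\max_L\ \bigl(b(L)-b(\Gamma(L)\setminus\{j\})\bigr),\tag{2}$$

where $L=\emptyset$ is allowed. The *minimum-revenue core* is the set of core points that minimize $p(x)$. The *VN payment* is its closest point to $p^V$ in Euclidean distance. All of these depend only on the conflict graph, the allocation and the bids.

VN is *non-decreasing* for an interest profile, or for its conflict graph, if no bidder's payment falls when she alone raises her bid and the allocation is efficient both before and after.

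### 3.3 Menus

**Definition 3.1.** A *menu* is a family $\mathcal F$ of bundles. It is *non-decreasing* if VN is non-decreasing for every interest profile whose bundles lie in $\mathcal F$. The number of bidders is arbitrary, and bundles may be repeated.

Let $\nu(\mathcal F)$ be the largest number of pairwise disjoint members of $\mathcal F$, which is the largest possible number of winners. Let $e(m,s)$ be the largest size of a menu with $\nu(\mathcal F)<s$.

## 4 Three Winners and Four Winners

We first recall the positive result of Fritsch et al. For completeness, we give a short proof.

**Theorem 4.1** ([10, Theorem 5.5]). *VN is non-decreasing for every SMCA with at most three winners. In particular, every menu with $\nu(\mathcal F)\le3$ is non-decreasing.*

*Proof.* Let winner $i$ raise her bid. Write $p,p'$ for the VN payments and $v,v'$ for the VCG payments before and after. By (2), $v_i'=v_i$ and $v'\le v$.

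Suppose $p_i'<p_i$. By (1), the old core is contained in the new core and contains $p'$. Hence the two minimum revenues agree, and both $p$ and $p'$ lie in both minimum-revenue cores. In particular, $p_j'>p_j$ for some winner $j$.

With at most three winners and a fixed revenue, every nontrivial constraint in (1) is equivalent to a bound on one coordinate. We therefore stay in both minimum-revenue cores if we shift a small payment from $i$ to $j$ in $p$, or from $j$ to $i$ in $p'$. Neither shift reduces the distance to the respective VCG point. This gives the first and last inequality in

$$p_i'-v_i\ \ge\ p_j'-v_j'\ >\ p_j-v_j\ \ge\ p_i-v_i,$$

which contradicts $p_i'<p_i$. ∎

Next we isolate the structure behind Table 1. Its four pairs form a triangle with a pendant edge, a graph known as the paw.

**Definition 4.2.** Eight nonempty sets $K_1,K_2,K_3,K_4,K_{12},K_{13},K_{23},K_{14}$ form a *paw* if two of them intersect exactly when they share an index. As the one exception, $K_{23}$ and $K_{14}$ may or may not intersect.

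**Lemma 4.3.** *VN is not non-decreasing for an interest profile that forms a paw.*

*Proof.* Use the bids of Table 1 with $t\in[2,6]$, and put $\tau=(6-t)/4\in[0,1]$. The four bidders with two indices bid 26 in total, and each conflicts with a bid of 30. So $\{1,2,3,4\}$ is the unique efficient allocation. For the same reason, only sets with $\Gamma(L)\subseteq\{j,2\}$ matter in (2). This gives $p^V=(4\tau,0,0,0)$.

The core consists of the vectors $0\le p\le b$ with

$$p_1+p_2\ge6,\qquad p_1+p_3\ge8,\qquad p_2+p_3\ge2,\qquad p_1+p_4\ge10.$$

If $K_{23}$ and $K_{14}$ are disjoint, their joint constraint is just the sum of the last two.

The point $p=(6+\tau,\ \tau,\ 2-\tau,\ 4-\tau)$ lies in the core and makes the last three constraints tight. By the last two constraints, its revenue 12 is minimal. Writing $\mathbf 1_{ij}$ for the indicator vector of $\{i,j\}$, we have

$$p-p^V=(2-2\tau)\,\mathbf 1_{13}+\tau\,\mathbf 1_{23}+(4-\tau)\,\mathbf 1_{14}.$$

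The coefficients are nonnegative, so $\langle p-p^V,\tilde p-p\rangle\ge0$ for every core point $\tilde p$. Thus $p$ is the VN payment. Bidder 2 pays $(6-t)/4$, which decreases in her bid $t$. ∎

By Theorem 4.1, this example has the fewest possible winners and the fewest possible items.

## 5 The Largest Non-decreasing Menus

A menu with more than $e(m,4)$ bundles contains four disjoint bundles. However, it need not contain any bundle that meets exactly two of those four. To find a whole paw, we apply the definition of $e(m,4)$ to an auxiliary family of the same size.

### 5.1 A Game on the Items

Fix an order of the items and a family $\mathcal F$ of subsets of $M$. For $A\subseteq M$, two players go through the items in order and accept or reject each one. *Builder* decides on the items in $A$, and *Spoiler* decides on the others. Both see all earlier decisions. Builder wins if the set of accepted items belongs to $\mathcal F$.

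Let $\mathcal F^*$ be the family of sets $A$ for which Builder has a winning strategy.

**Lemma 5.1** (see [3, 8]). $|\mathcal F^*|=|\mathcal F|$.

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $a$ be the first item. On the remaining items, consider

$$\mathcal F_0=\{K\in\mathcal F:a\notin K\},\qquad \mathcal F_1=\{K\setminus\{a\}:a\in K\in\mathcal F\}.$$

Let $A\subseteq M\setminus\{a\}$. Then $A\cup\{a\}\in\mathcal F^*$ exactly when $A\in\mathcal F_0^*\cup\mathcal F_1^*$. Likewise, $A\in\mathcal F^*$ exactly when $A\in\mathcal F_0^*\cap\mathcal F_1^*$. Hence $|\mathcal F^*|=|\mathcal F_0^*|+|\mathcal F_1^*|=|\mathcal F|$. ∎

If $\mathcal F$ is a menu, so is $\mathcal F^*$, because Spoiler wins for $A=\emptyset$ by rejecting everything. The next lemma uses the fact that Builder cannot react to future moves.

**Lemma 5.2.** *Let $\mathcal F$ be a menu. Every $A\in\mathcal F^*$ contains an item $a$, called its* anchor, *with the following property. For every set $T\subseteq M\setminus A$ of items that come after $a$, some $K\in\mathcal F$ has first item $a$ and satisfies $T\subseteq K\subseteq T\cup A$.*

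*Proof.* Fix a winning strategy for Builder. If Spoiler rejects all of his items, the outcome is a nonempty subset of $A$. Let $a$ be its first item.

Now let Spoiler accept exactly the items of $T$. The outcome $K$ lies in $\mathcal F$ and satisfies $T\subseteq K\subseteq T\cup A$. The two plays agree up to and including the decision on $a$, so $a$ is the first item of $K$. ∎

**Theorem 5.3.** *Every menu with more than $e(m,s)$ bundles contains bundles $K_I$, one for each nonempty $I\subseteq[s]$, such that*

$$K_I\cap K_J\ne\emptyset\iff I\cap J\ne\emptyset .$$

*Hence the conflict graph of every SMCA on $s$ items is realized by bundles from the menu.*

*Proof.* By Lemma 5.1, there are pairwise disjoint $A_1,\dots,A_s\in\mathcal F^*$. Number them so that their anchors satisfy $a_1<\dots<a_s$. Given $I$, let $i=\min I$, and apply Lemma 5.2 to $A_i$ with $T=\{a_j:j\in I,\ j\ne i\}$. We obtain $K_I\in\mathcal F$ with

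$$\{a_j:j\in I\}\ \subseteq\ K_I\ \subseteq\ \bigcup_{j\in I}A_j.\tag{3}$$

If $I$ and $J$ intersect, then $K_I$ and $K_J$ share an anchor. Otherwise they lie in disjoint sets. ∎

### 5.2 The Exact Bound

**Theorem 5.4.** *For every $m\ge1$, a non-decreasing menu on $m$ items has at most $e(m,4)$ bundles. A menu with exactly $e(m,4)$ bundles is non-decreasing if and only if it has no four pairwise disjoint bundles.*

*Proof.* A menu with more than $e(m,4)$ bundles contains a paw by Theorem 5.3, so Lemma 4.3 gives the bound. The "if" part is Theorem 4.1.

For the "only if" part, let $\mathcal F$ have $e(m,4)$ bundles and no paw. Suppose that $B_1,\dots,B_4\in\mathcal F$ are pairwise disjoint.

**Step 1: $\mathcal F$ contains at most three one-item bundles.** Suppose it contains $\{1\},\{2\},\{3\},\{4\}$. Call a pair in $[4]$ *present* if it equals $K\cap[4]$ for some $K\in\mathcal F$.

If at least five pairs are present, we can rename the items so that $12,13,23,14$ are present. The corresponding bundles and the four one-item bundles then form a paw. So at least two pairs are absent. Each excludes $2^{m-4}$ bundles, and therefore

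$$|\mathcal F|\le 2^m-1-2^{m-3}.$$

But the $2^m-2^{m-3}$ bundles that meet $\{1,2,3\}$ include no four disjoint ones. This contradicts $|\mathcal F|=e(m,4)$.

**Step 2: choosing the order.** By Step 1, some item $z\in B_1\cup\dots\cup B_4$ has $\{z\}\notin\mathcal F$. Order the items so that the last four include one item of each $B_i$, and $z$ is last.

Since $\mathcal F$ has no paw, the proof of Theorem 5.3 shows $\nu(\mathcal F^*)\le3$. So one of $B_1,\dots,B_4$, say $B$, is not in $\mathcal F^*$. By Lemma 5.1, the menu $\mathcal F^*\cup\{B\}$ has more than $e(m,4)$ members. It therefore has four disjoint members, one of which must be $B$. Call the others $A_1,A_2,A_3$, numbered so that their anchors satisfy $a_1<a_2<a_3$.

**Step 3: building a paw.** Let $w$ be the item of $B$ among the last four. If $w<a_1$, then $w,a_1,a_2,a_3$ are the last four items, so $a_3=z$. Lemma 5.2 with $T=\emptyset$ would then give $\{z\}\in\mathcal F$. Hence $w>a_1$.

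By Lemma 5.2, there is $K_{14}\in\mathcal F$ with $\{a_1,w\}\subseteq K_{14}\subseteq A_1\cup\{w\}$. Put $K_4=B$, and choose $K_1,K_2,K_3,K_{12},K_{13},K_{23}$ as in (3). Since $A_1,A_2,A_3,B$ are pairwise disjoint, these eight bundles form a paw, a contradiction. ∎

The proof does not use the value of $e(m,4)$. The theorems of Kleitman [16] and of Frankl and Kupavskii [9] make the bound explicit in three residue classes. For $q\ge1$,

$$e(m,4)=\sum_{j>q}\binom mj+\begin{cases}\binom mq& m=4q-1,\\[2pt] \frac34\binom mq& m=4q,\\[2pt] \binom{m-1}{q-1}& m=4q+2.\end{cases}$$

Theorem 5.3 also shows that a second condition from [10] is optimal. As in that paper, constraints on a single winner are disregarded when counting effective core constraints.

**Corollary 5.5.** *The largest size of a menu on $m$ items all of whose SMCAs have a single effective core constraint is $e(m,3)$.*

*Proof.* Every SMCA with at most two winners has a single effective core constraint [10, Lemma 5.3]. The three-item profile $(\{1\},\{2\},\{3\},\{1,2\},\{1,3\})$ does not [10, Appendix A]. By Theorem 5.3, every menu with more than $e(m,3)$ bundles realizes its conflict graph, and hence its core constraints. ∎

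## 6 Menus of Small Bundles

We now allow only bundles with at most $d$ items. For a set $T$ of three items, let $\mathcal S_T$ consist of all such bundles that meet $T$. This menu is non-decreasing by Theorem 4.1.

**Theorem 6.1.** *For every $d\ge4$ there is an $m_0$ such that the following holds for $m\ge m_0$. Among the non-decreasing menus whose bundles have at most $d$ items, the largest are exactly the menus $\mathcal S_T$.*

Throughout the proof, $d\ge4$ is fixed, $m$ is large, and implied constants depend only on $d$. We let $\mathcal F$ be a menu with no paw whose bundles have at most $d$ items.

### 6.1 Kernels and Centers

Call a nonempty set $S$ a *kernel* if, for every set $Y$ of at most $8d$ items, some $K\in\mathcal F$ satisfies $S\subseteq K$ and $(K\setminus S)\cap Y=\emptyset$. Every member of $\mathcal F$ is a kernel, and every kernel has at most $d$ items.

No eight kernels form a paw. Otherwise we could extend them one at a time to members of $\mathcal F$, each time adding only items outside the current eight sets. This preserves all pairwise intersections and produces a paw in $\mathcal F$.

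We use the following lemma of Füredi. A *sunflower* is a family in which any two members have the same intersection.

**Lemma 6.2** ([12]). *For all $r,s\ge2$ there is a $\gamma>0$ such that every family $\mathcal G$ of $r$-element sets has a subfamily $\mathcal G'$ with $|\mathcal G'|\ge\gamma|\mathcal G|$ and the following properties.*

1. *The items can be colored with $[r]$ so that each $K\in\mathcal G'$ has one item of each color. Write $K[I]$ for the items of $K$ with colors in $I$.*
2. *There is an intersection-closed family $\mathcal J$ of proper subsets of $[r]$ such that, for every $K\in\mathcal G'$,*
$$\{K\cap K':K'\in\mathcal G',\ K'\ne K\}=\{K[I]:I\in\mathcal J\}.$$
3. *Each of these sets $K[I]$ is the common intersection of a sunflower with $s$ members in $\mathcal G'$.*

Call $c\in K$ a *center* of $K\in\mathcal F$ if every subset of $K$ that contains $c$ is a kernel.

**Lemma 6.3.** *All but $O(m^{d-2})$ members of $\mathcal F$ have exactly $d$ items and a center.*

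*Proof.* Apply Lemma 6.2 with $s=8d+1$ to a nonempty family $\mathcal G\subseteq\mathcal F$ of $r$-element sets, where $r\ge3$. By property 3, $K[I]$ is a kernel for all $K\in\mathcal G'$ and all nonempty $I\in\mathcal J$.

Call six nonempty sets $I_1,I_2,I_3,I_{12},I_{13},I_{23}$ a *triangle* if $|I_1|=1$ and two of them intersect exactly when they share an index. We claim that $\mathcal J$ contains no triangle. Otherwise choose $K,K'\in\mathcal G'$ with $K\cap K'=K[I_1]$. The six corresponding subsets of $K$, together with $K_4=K'[I_2]$ and $K_{14}=K'[I_{12}]$, would form a paw of kernels.

Let $Q=\{q\in[r]:[r]\setminus\{q\}\notin\mathcal J\}$. If $Q$ were empty, $\mathcal J$ would contain all proper subsets of $[r]$, and hence a triangle. So there is a color $q\in Q$. No two members of $\mathcal G'$ agree outside color $q$, which gives $|\mathcal G'|\le\binom m{r-1}$. Taking $r=d-1$, we see that $\mathcal F$ has $O(m^{d-2})$ members with $d-1$ items. The same bound is trivial for smaller members.

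Now let $r=d$, and let $\mathcal G$ consist of the $d$-item members of $\mathcal F$ that have no center. It suffices to show $|\mathcal G'|\le\binom m{d-2}$, so suppose otherwise. For any two colors $q,q'$, two members of $\mathcal G'$ then agree outside these colors. If $q,q'\in Q$, this forces $[d]\setminus\{q,q'\}\in\mathcal J$. By closure under intersection, $\mathcal J$ contains every proper subset $I$ of $[d]$ with $|Q\setminus I|\ne1$. This yields a triangle in each of three cases.

**1st case: $|Q|\ge4$.** Take three single colors and their pairwise unions.

**2nd case: $|Q|=3$.** Pick distinct $q,q'\in Q$ and $u\notin Q$. Take $\{u\},\{q\},\{q'\},\{u,q\},\{u,q'\},Q$.

**3rd case: $|Q|=2$.** Pick distinct $u,u'\notin Q$. Take $\{u\},\{u'\},Q$ and their pairwise unions.

Hence $Q=\{q\}$. By closure under intersection, $\mathcal J$ contains every proper subset of $[d]$ that contains $q$. So the item of color $q$ is a center of each member of $\mathcal G'$, contrary to the choice of $\mathcal G$. ∎

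For a set $D$ of $d-1$ items, let $C(D)$ be the set of items $c\notin D$ such that $D\cup\{c\}$ is a member of $\mathcal F$ with center $c$.

**Lemma 6.4.** *Let $T\subseteq C(D)$ with $|T|=3$.*

1. *Let $y,y'\in D$ be distinct, and let $B$ be a kernel disjoint from $T\cup\{y,y'\}$. Then $\{c,z\}$ is not a kernel for any $c\in T$ and $z\in B$.*
2. *If a set $D'$ of $d-1$ items meets $D$, then $C(D')\subseteq T\cup D$. In particular, $C(D)=T$.*

*Proof.* Write $T=\{c,c',c''\}$. If $\{c,z\}$ were a kernel, these kernels would form a paw:

$$K_1=\{c\},\quad K_2=\{c',y\},\quad K_3=\{c'',y'\},\quad K_4=B,$$
$$K_{12}=\{c,y\},\quad K_{13}=\{c,y'\},\quad K_{23}=\{c',y,y'\},\quad K_{14}=\{c,z\}.$$

For the second part, suppose $c^*\in C(D')\setminus(T\cup D)$. Choose $z\in D\cap D'$ and distinct $y,y'\in D\setminus\{z\}$, which is possible since $d\ge4$. Both $B=\{c^*,z\}$ and $\{c,z\}$ are kernels, contradicting the first part. ∎

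### 6.2 Proof of Theorem 6.1

All menus $\mathcal S_T$ have the same size, namely $3\binom m{d-1}+O(m^{d-2})$. Suppose that $\mathcal F$ is at least this large. By Lemma 4.3, it suffices to show $\mathcal F\subseteq\mathcal S_T$ for some $T$.

**Step 1: $\mathcal F$ contains almost all of some $\mathcal S_T$.** Lemma 6.3 gives

$$\sum_D|C(D)|\ge3\binom m{d-1}-O(m^{d-2}),$$

and Lemma 6.4 gives $|C(D)|\le3$ for all $D$. So $|C(D)|=3$ for all but an $O(1/m)$ fraction of the sets $D$.

Choose three $(d-1)$-sets $D,D',D''$ uniformly at random, subject to $D\cap D''=\emptyset$ and $|D\cap D'|=|D''\cap D'|=1$. Each of the three is uniformly distributed. Given $D'$, the set $(D\cup D'')\setminus D'$ is a uniformly random set of $2d-4$ items outside $D'$. So with probability $1-O(1/m)$, the sets $C(D),C(D'),C(D'')$ all have three items and $C(D')$ avoids $D\cup D''$. In that event, Lemma 6.4 gives $C(D)=C(D')=C(D'')$.

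Fix a $D$ for which this event has conditional probability $1-O(1/m)$, and put $T=C(D)$. Given $D$, the set $D''$ is uniform among the $(d-1)$-sets disjoint from $D$. Only $O(m^{d-2})$ sets of that size meet $D$. Hence $C(D'')=T$ for all but $O(m^{d-2})$ sets $D''$.

Only $O(m^{d-2})$ members of $\mathcal S_T$ have fewer than $d$ items or more than one item of $T$. It follows that

$$|\mathcal S_T\setminus\mathcal F|=O(m^{d-2}).\tag{4}$$

**Step 2: no member of $\mathcal F$ avoids $T$.** Let $Z$ be the union of the members of $\mathcal F\setminus\mathcal S_T$, and suppose $Z\ne\emptyset$. Fix $c\in T$.

Let $z\in B\in\mathcal F\setminus\mathcal S_T$. By Step 1, some $(d-1)$-set $D$ disjoint from $B$ has $C(D)=T$. Lemma 6.4 shows that $\{c,z\}$ is not a kernel. Thus every member of $\mathcal F$ that contains $c$ and $z$ also contains one of at most $8d$ further fixed items. There are only $O(m^{d-3})$ such members. Consequently, at least $\frac12\binom m{d-2}$ members of $\mathcal S_T\setminus\mathcal F$ contain $z$.

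Summing over $z\in Z$ gives

$$|\mathcal S_T\setminus\mathcal F|\ge\frac{|Z|}{2d}\binom m{d-2}.\tag{5}$$

By (4) and (5), $|Z|=O(1)$. Therefore $|\mathcal F\setminus\mathcal S_T|\le2^{|Z|}=O(1)$. For large $m$, (5) now gives $|\mathcal F|<|\mathcal S_T|$, a contradiction. ∎

Some lower bound on $d$ is needed. For $d=2$ we have $|\mathcal S_T|=3m-3$. If $7$ divides $m$, we can instead split the items into blocks of seven and permit all pairs inside a block, which gives $3m$ bundles. By (1) and (2), VN payments are computed separately in each block. Each block has at most three winners, so this larger menu is non-decreasing.

## 7 Almost All Non-decreasing Conflict Graphs

We finally ask what share of the non-decreasing conflict graphs is covered by Theorem 4.1. A statement holds for *almost all* graphs of a class if, among the graphs of the class with node set $[n]$, the fraction satisfying it tends to 1 as $n\to\infty$.

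Let $\mathcal H(s,t)$ be the class of graphs whose nodes can be split into $s$ independent sets and $t$ cliques, possibly empty. Let $\mathcal P$ be a class closed under isomorphism and induced subgraphs. Let $\ell$ be the largest value of $s+t$ with $\mathcal H(s,t)\subseteq\mathcal P$. A graph $J$ is *reduced* if, for some $s,t$ with $s+t=\ell-1$, the class $\mathcal P$ contains every graph whose nodes can be split into $s$ independent sets, $t$ cliques and a copy of an induced subgraph of $J$.

We need the following result for $\ell=3$.

**Lemma 7.1** (Norin and Yuditsky [18, Corollary 2.18]). *If every sufficiently large reduced graph is complete or edgeless, then almost all graphs in $\mathcal P$ lie in some class $\mathcal H(s,t)\subseteq\mathcal P$ with $s+t=\ell$.*

**Theorem 7.2.** *Almost all conflict graphs for which VN is non-decreasing can be covered by three cliques. In particular, almost all of them allow at most three winners.*

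*Proof.* Let $H$ be the conflict graph of Table 1, with nodes $1,2,3,4,12,13,23,14$. Appendix A gives a graph $H'\in\mathcal H(3,0)$, with six independent nodes, for which VN is also not non-decreasing. Let $\mathcal P$ be the class of graphs that contain neither $H$ nor $H'$ as an induced subgraph.

A violation persists when bidders with bid zero are added [10, Lemma 5.4]. Together with Theorem 4.1, this gives

$$\mathcal H(0,3)\ \subseteq\ \{G:\text{VN is non-decreasing for }G\}\ \subseteq\ \mathcal P.\tag{6}$$

The nodes of $H$ can be split in the following three ways.

| Independent sets | Cliques | Remainder |
|---|---|---|
| none | $\{1,13,14\}$, $\{2,12,23\}$ | the non-adjacent nodes $3,4$ |
| $\{1,2,3,4\}$ | $\{12,13,14\}$ | the node $23$ |
| $\{1,2,3,4\}$, $\{14,23\}$ | none | the adjacent nodes $12,13$ |

So $H$ lies in $\mathcal H(0,4)$, $\mathcal H(1,2)$ and $\mathcal H(2,1)$, while $H'$ lies in $\mathcal H(3,0)$. Hence $\mathcal H(0,3)$ is the only class with $s+t\ge3$ that is contained in $\mathcal P$, and $\ell=3$.

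Now let $J$ be reduced. If $(s,t)=(0,2)$, the first row shows that $J$ is complete. If $(s,t)=(1,1)$, the second row shows that $J$ has no nodes. If $(s,t)=(2,0)$, the third row shows that $J$ is edgeless. By Lemma 7.1, almost all graphs in $\mathcal P$ lie in $\mathcal H(0,3)$. The claim follows from (6). ∎

## 8 Conclusion

For single-minded bidders, the three-winner condition of [10] already accounts for every largest non-decreasing menu and for almost all non-decreasing conflict graphs. Other sufficient conditions remain useful for structured markets, but they cannot permit more bundles. For bundles of bounded size $d$ and many items, the menu result holds when $d\ge4$ and fails when $d=2$. We leave the case $d=3$ open.

## References

[1] V. Abhishek and B. Hajek. On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131, 2012.

[2] M. Alishahi and A. Taherkhani. Extremal $G$-free induced subgraphs of Kneser graphs. *J. Combin. Theory Ser. A* 159, 2018.

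[3] R. P. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs Combin.* 18, 2002.

[4] J. Balogh and J. Butterfield. Excluding induced subgraphs: critical graphs. *Random Structures Algorithms* 38, 2011.

[5] V. Bosshard, Y. Wang and S. Seuken. Non-decreasing payment rules for combinatorial auctions. *IJCAI*, 2018.

[6] A. Daniely, M. Schapira and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. arXiv:1412.6265, 2014.

[7] R. W. Day and P. Cramton. Quadratic core-selecting payment rules for combinatorial auctions. *Oper. Res.* 60, 2012.

[8] B. Felszeghy, B. Ráth and L. Rónyai. The lex game and some applications. *J. Symbolic Comput.* 41, 2006.

[9] P. Frankl and A. Kupavskii. Families of sets with no matchings of sizes 3 and 4. *European J. Combin.* 75, 2019. arXiv:1701.04107.

[10] R. Fritsch, Y. Lee, A. Meier, Y. Wang and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.

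[11] P. Frankl and Z. Füredi. Exact solution of some Turán-type problems. *J. Combin. Theory Ser. A* 45, 1987.

[12] Z. Füredi. On finite set-systems whose every intersection is a kernel of a star. *Discrete Math.* 47, 1983.

[13] Z. Füredi and T. Jiang. Turán numbers of hypergraph trees. Preprint, 2015.

[14] D. Gerbner and B. Patkós. A note on vertex Turán problems in the Kneser cube. Preprint, 2024.

[15] N. Keller and N. Lifshitz. The junta method for hypergraphs and the Erdős–Chvátal simplex conjecture. *Adv. Math.* 392, 2021.

[16] D. J. Kleitman. Maximal number of subsets of a finite set no $k$ of which are pairwise disjoint. *J. Combin. Theory* 5, 1968.

[17] E. Markakis and A. Tsikiridis. On core-selecting and core-competitive mechanisms for binary single-parameter auctions. *WINE*, 2019.

[18] S. Norin and Y. Yuditsky. Typical structure of hereditary graph families. I. Apex-free families. arXiv:2007.00686, 2020.

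[19] M. H. Rothkopf, A. Pekeč and R. M. Harstad. Computationally manageable combinational auctions. *Management Sci.* 44, 1998.

## A Example from Section 7

Table 2 describes an SMCA with twelve bidders. The winners have pairwise disjoint bundles. So do the losers on $\{1,2\},\{3,4\},\{5,6\}$, and so do the other three losers. The conflict graph $H'$ therefore lies in $\mathcal H(3,0)$.

| Winning bundle | $\{1\}$ | $\{2,7\}$ | $\{3\}$ | $\{4\}$ | $\{5\}$ | $\{6\}$ |
|---|---|---|---|---|---|---|
| Bid | 40 | $t$ | 40 | 40 | 40 | 40 |
| **Losing bundle** | $\{1,2\}$ | $\{2,3\}$ | $\{3,4\}$ | $\{4,5\}$ | $\{5,6\}$ | $\{6,7\}$ |
| Bid | 2 | 2 | 2 | 9 | 16 | 8 |

*Table 2: A violation whose conflict graph is 3-colorable. Winner $i$ is the one who receives item $i$, for $i\le6$.*

Let $t\in[2,8]$ and $\tau=(8-t)/6\in[0,1]$. The bids in the last row sum to 39, and each conflicts with a bid of 40. So the stated allocation is the unique efficient one, and only sets with $\Gamma(L)\subseteq\{j,2\}$ matter in (2). This gives $p^V=(0,0,0,0,0,6\tau)$. We claim that the VN payment is

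$$p=(1-\tau,\ 1+\tau,\ 1-\tau,\ 1+\tau,\ 8-\tau,\ 8+\tau).$$

Clearly $0\le p\le b$. Price each item $i\le6$ at $p_i$ and item 7 at zero. Every winner pays the price of her bundle, and no loser bids more than the price of his. So (1) holds.

The constraints of the losers on $\{1,2\},\{3,4\},\{5,6\}$ force a revenue of at least 20, which $p$ attains. These three constraints are therefore tight throughout the minimum-revenue core. Moreover,

$$p-p^V=(1-\tau)\mathbf 1_{12}+(1-3\tau)\mathbf 1_{34}+(8-5\tau)\mathbf 1_{56}+2\tau\,\mathbf 1_{23}+4\tau\,\mathbf 1_{45}.$$

For every $\tilde p$ in the minimum-revenue core, we obtain

$$\langle p-p^V,\tilde p-p\rangle=2\tau(\tilde p_2+\tilde p_3-2)+4\tau(\tilde p_4+\tilde p_5-9)\ge0.$$

This proves the claim. As winner 2 raises her bid from 2 to 8, her payment falls from 2 to 1.
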